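# A Superlinear Method for Piecewise $C^\infty$ Convex Optimization without Growth Conditions

Claude

*Autonomous unpublished manuscript*

A deterministic method is given for minimizing a continuous convex function on a cube of fixed dimension from exact function values. With every evaluation counted, the best value converges R-superlinearly whenever the function has finitely many pieces, each a continuous semialgebraic function of a $C^\infty$ map. The pieces are unknown to the method, and no growth condition, nondegeneracy or uniqueness is assumed. For some $\beta>0$, accuracy $\varepsilon$ costs asymptotically at most $Ck^{-\beta}\log(1/\varepsilon)$ evaluations if the map is $C^k$, and at most $C\log^{1-\beta}(1/\varepsilon)$ if it is uniformly analytic. Lower bounds for deterministic methods show that neither finite smoothness alone nor growth of an order $p>1$ alone guarantees superlinear convergence, and that a power of $\log(1/\varepsilon)$ is unavoidable in the worst analytic case.

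*Keywords:* Nonsmooth convex optimization; Superlinear convergence; Growth condition; Oracle complexity

*AMS Subject Classification:* Primary 90C25, Secondary 90C56, 90C60

## 1 INTRODUCTION

We study the problem

$$f^*=\min\{f(x):\ x\in Q\},\qquad Q=[-1,1]^n, \tag{1}$$

where $f$ is continuous and convex and is known only through exact evaluations. The dimension is fixed, and only evaluations are counted. Let $e_N$ be the least of the first $N$ computed values minus $f^*$, and let $N(\varepsilon)$ be the first $N$ with $e_N\le\varepsilon$. Convergence is *R-superlinear* if $e_N^{1/N}\to0$, or equivalently if $N(\varepsilon)=o(\log(1/\varepsilon))$. For general convex functions the optimal order of $N(\varepsilon)$ is $\log(1/\varepsilon)$, with or without subgradients (see [13,14]).

Wei, Qi and Birge [17] proved superlinear convergence of inexact proximal iterations, with suitable parameters, under the growth condition

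$$f(x)-f^*\ge\alpha\,\mathrm{dist}(x,X^*)^p \tag{2}$$

near the solution set $X^*$. They allow every order $p$, and so reach problems on which Newton's method is slow. They closed by asking how their step can be computed effectively when $f$ is nonsmooth. The superlinear rates of Fukushima and Qi [6] and of Mifflin and Sagastizábal [12] also refer to outer iterations.

Results which count all oracle calls rely on regularity at the solution.

- Lemaréchal and Mifflin [10] treat one variable under additional local assumptions.
- Lewis and Wylie [11] use Hessians and strong second-order conditions.
- Charisopoulos and Davis [4] assume $p=1$, semismoothness and a known optimal value.
- Gebken and Ulbrich [7] assume growth of finite order and use derivatives of at least that order.
- Davis and Jiang [5] obtain a nearly linear first-order rate under quadratic growth and a smooth substructure.

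Is a growth condition really what makes superlinear convergence attainable? We show that growth of order $p>1$ is not sufficient, and that no growth is necessary if the pieces of $f$ are infinitely differentiable. Our class contains every $C^\infty$ convex function and every finite maximum of such functions. It also contains convex functions built from smooth maps by Euclidean norms and eigenvalues. Its members may violate (2) for every $p$, and they need not be subanalytic. A single method gives all the upper bounds below. The lower bounds hold for every deterministic method, already with one variable and one piece.

| Smooth map | Upper bound on $N(\varepsilon)$ | Lower bound |
|---|---|---|
| $C^k$, as $\varepsilon\to0$ | $Ck^{-\beta}\log(1/\varepsilon)$ | $ck^{-1}\log(1/\varepsilon)$ |
| $C^\infty$ | $o(\log(1/\varepsilon))$ | no better rate holds for all instances |
| uniformly analytic | $C\log^{1-\beta}(1/\varepsilon)$ | $c\log^{1/3}(1/\varepsilon)$ |

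The proof plays two kinds of growth against each other. In directions of rapid growth the level sets are very thin. There Taylor's theorem makes $f$ almost semialgebraic, and one can extrapolate across many scales. In directions of slow growth extrapolation is not available, but the level sets seldom change in these directions. A pigeonhole argument separates the two kinds.

Several ingredients have earlier sources. Replacing a $C^k$ map by Taylor polynomials at small scales, with a loss that vanishes as $k\to\infty$, is an idea of Yomdin [18] in dynamics. Jacobson and Oksman [9] extrapolated with homogeneous models. The $\log\log$ cost of our line search parallels Renegar's bound [15] for zeros of a known polynomial. The rounding steps follow [2,8], and the lower bounds use resisting oracles as in [13].

Section 2 presents the method and proves the upper bounds. Section 3 gives the lower bounds and the consequences for proximal methods. Section 4 discusses limitations.

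## 2 THE METHOD AND ITS RATE OF CONVERGENCE

### 2.1 The Algorithm and its Global Linear Rate

Let $B$ be the closed Euclidean unit ball of the relevant dimension. Put $R=2n$ and $K(u)=\{x\in Q: f(x)\le u\}$. Until Section 2.3, constants depend only on $n$.

A *frame* for a level $u>f^*$ is an affine bijection $T$ such that

$$T(B)\subseteq K(u)\subseteq T(RB).$$

After composing with an orthogonal map, we always write $T(z)=c+\sum_i r_iz_iv_i$, with orthonormal $v_i$ and $r_1\ge\dots\ge r_n>0$.

The *gap* of the level is $t=u-f^*$. By convexity, $T^{-1}K(f^*+t/8)$ contains a ball of radius $1/8$. Evaluate $f\circ T$ on a fixed $1/8$-net of $RB$, ignoring points mapped outside $Q$. Subtracting the least value from $u$ gives an estimate

$$\hat t\in[7t/8,\,t]. \tag{3}$$

Put $\rho_n=n+2n(1+2R\sqrt n)(3^n+1)$.

**LEMMA 2.1** *There is a rounding procedure which, given a level $u$ and an affine bijection $S$, uses $O(1)$ values and either fails or returns a frame for $u$. It does not fail if $S^{-1}K(u)$ lies in $\rho_nB$ and contains a ball of radius $1/\rho_n$.*

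*Proof* Write $\rho=\rho_n$, $K=S^{-1}K(u)$ and $h=1/(12\rho^3)$. Take a finite $h$-net of $2\rho B$, and let $P$ be the convex hull of its points in $K$. Declare failure unless $P\subseteq\rho B$ and $P$ contains a ball of radius $1/(2\rho)$. Under the stated hypothesis $P$ contains a ball of radius $1/\rho-2h$, so there is no failure.

Suppose that the test is passed, and let $x\in K\cap2\rho B$. Shrink the ball of radius $1/(2\rho)$ in $P$ towards $x$ by the factor $2\rho h$. The image has radius $h$ and lies in $K\cap2\rho B$. It therefore contains a net point, whose distance from $x$ is at most $6\rho^2h=1/(2\rho)$. Thus $K$ misses the boundary of $2\rho B$, and $K\subseteq P+B/(2\rho)$.

The John ellipsoid $c+E$ of $P$ satisfies $c+E\subseteq P\subseteq c+nE$. Hence $B/(2\rho)\subseteq nE$ and $c+E\subseteq K\subseteq c+2nE$. ∎

Long steps use a *slice solver*, which is constructed in Lemma 2.5. It has parameters $D$ and $\xi$. For a convex function $G$ on a polytope $Z$ it attempts either of two tasks.

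**(A)** Find $z\in Z$ with $G(z)\le\min G+\xi$.

**(B)** Given $v\in[\min G+\xi,0]$ and a unit vector $w$, find a point of $\{z\in Z:G(z)\le v\}$ which maximizes $w^Tz$ over this set to within $\xi$.

Let $a=a(n)$ be a large integer, fixed in Lemma 2.7.

**Trial $(D,j)$** The input is $(u,T,\hat t)$, with $D\ge2$ and $0\le j\le n$. Put

$$s=D^{3a},\qquad \eta=e^{-s},\qquad \xi=\eta^2 .$$

Write frame coordinates as $(y,z)\in\mathbb R^j\times\mathbb R^{n-j}$. Let $Y$ consist of $0$ and the standard basis vectors of $\mathbb R^j$ multiplied by $\pm\frac12$. For $y\in Y$ define

$$Z_y=\{z\in[-R,R]^{n-j}:T(y,z)\in Q\},\qquad G_y(z)=\frac{f(T(y,z))-u}{\hat t}-1 .$$

1. Apply (A) to each $G_y$, obtaining $p_y=(y,z_y)$. Put $u'=f(T(p_0))+4\eta\hat t$.
2. For $i=1,\dots,n-j$, choose a unit vector $w_i$ orthogonal to $d_1,\dots,d_{i-1}$. Apply (B) to $G_0$ with $v=(u'-u)/\hat t-1$ and $w=\pm w_i$, obtaining $z_i^\pm$. Put $d_i=z_i^+-z_i^-$.
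3. Let $P$ be the convex hull of all $p_y$ and $(0,z_i^\pm)$, and let $S$ map $B$ onto the John ellipsoid of $T(P)$. Apply Lemma 2.1 to $(u',S)$. If it gives a frame and $u'<u$, return $u'$ and this frame.

The trial is abandoned if a step is undefined or if it would use more than $D^a$ values.

**Algorithm 1** Start with $T$ the identity and $u$ equal to one plus the largest value of $f$ at a vertex of $Q$. For $i=1,2,\dots$ do the following.

1. Compute $\hat t$, replace $u$ by $u-7\hat t/8$, and obtain a new frame from Lemma 2.1 with $S=T$. Compute the new $\hat t$.
2. From this same level and frame, run Trial $(D,j)$ for all $0\le j\le n$ and all $D\in\{2,4,8,\dots\}$ such that $D^{2a}$ divides $i$. If any levels are returned, adopt the lowest one and its frame.

**THEOREM 2.1** *For every continuous convex $f$, Algorithm 1 is well defined. Its first $i$ iterations use $O(i)$ values, and each execution of Step 1 divides the gap by at least $4$. The best value found never exceeds the current level.*

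*Proof* By (3), Step 1 replaces $t$ by a number in $[t/8,t/4]$, so its rounding succeeds. A level returned by a trial exceeds $f^*$, and its frame is valid by Lemma 2.1. Each level is at least some value already computed. The trials in the first $i$ iterations use at most $(n+1)\sum_D iD^{-2a}D^a=O(i)$ values. ∎

### 2.2 Fast Minimization on a Slice

A semialgebraic set has *complexity at most $D$* if it is a Boolean combination of sign conditions on at most $D$ real polynomials of degree at most $D$. The coefficients are unrestricted, and always $D\ge2$. The complexity of a function is that of its graph.

We use the following consequences of quantifier elimination and cylindrical decomposition [1, Chapters 11 and 14]. A set defined by a fixed first-order formula from finitely many sets of complexity at most $D$, with arbitrary real parameters, has complexity at most $D^C$. It has at most $D^C$ connected components, each of complexity at most $D^C$. Here $C$ depends only on the formula and the numbers of variables.

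Also, the graph of a univariate function of complexity at most $D$ lies on an algebraic curve of degree at most $D^2$. Indeed, the product of its nonzero defining polynomials vanishes on it.

The next lemma is a quantitative form of the Newton polygon argument.

**LEMMA 2.2** *Let $\psi:(0,b]\to(0,\infty)$ be continuous, and suppose that a nonzero polynomial of degree at most $D$ vanishes on its graph. There is a set $\mathcal E$ of at most $(D+1)^6$ real numbers with the following property. If an interval $J\subseteq(-\infty,\log b]$ has length at least $1$ and distance at least $\Delta\ge CD^3$ from $\mathcal E$, then*

$$\left|\frac{\psi(\rho)}{A\rho^p}-1\right|\le e^{-\Delta/(4D^2)}\qquad(\log\rho\in J)$$

*for some $A>0$ and some quotient $p$ of integers of modulus at most $D$.*

*Proof* For each nonzero monomial $c_\alpha\rho^{\alpha_1}\psi^{\alpha_2}$ of the polynomial, put

$$L_\alpha(\lambda,\mu)=\log|c_\alpha|+\alpha_1\lambda+\alpha_2\mu .$$

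For each noncollinear triple of exponents, the three functions agree at exactly one point. Let $\mathcal E$ consist of the first coordinates of these points. By Cramer's rule, if three such functions differ by at most $\tau$ at $(\lambda,\mu)$, then $\mathrm{dist}(\lambda,\mathcal E)\le2D\tau$.

Take $\tau=\Delta/(3D)$, $\lambda\in J$ and $\mu=\log\psi(e^\lambda)$. The exponents with $L_\alpha\ge\max L-\tau$ are then collinear. Since the monomials sum to zero, at least two exponents satisfy $L_\alpha\ge\max L-2\log(D+1)$. The line so determined is locally constant in $\lambda$, hence constant on $J$.

Let $(i,j)$ be its primitive integer direction, and put $w=\rho^i\psi(\rho)^j$. The terms on this line sum to a monomial times $q(w)$, where $1\le\deg q\le D$ and $q(0)\ne0$. Write $q(w)=c\prod_l(w-w_l)$. Every term of $q(w)$ has modulus at most $|c|\prod_l(w+|w_l|)$. Every monomial off the line has modulus at most $e^{-\tau}$ times the largest one. Therefore

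$$\prod_l\frac{|w-w_l|}{w+|w_l|}\le(D+1)^2e^{-\tau}.$$

Some factor is at most $\kappa=3e^{-\Delta/(3D^2)}$, so $\log w$ is within $3\kappa$ of some $\log|w_l|$. By continuity, $\log w$ varies by at most $6D\kappa<1$ on $J$. This forces $j\ne0$, and the conclusion follows with $p=-i/j$. ∎

**LEMMA 2.3** *Let $0<\xi\le1/16$. Suppose that $\phi$ is continuous on $[0,1]$, that $\phi(x)-\xi x^2$ is convex, and that the graph of $\phi$ lies on an algebraic curve of degree at most $D$. Its minimizer $x^*$ can be located within $\xi$ from $(D\log\log(1/\xi))^{C}$ values, each having an error of at most $\xi^6$.*

*Proof* If $x$ lies between $x^*$ and $x'$, then

$$\phi(x')-\phi(x)\ge\xi(x'-x)^2. \tag{4}$$

For $c\in[0,1]$ and $r\ge\xi$, say that $(c,r)$ *passes* if, for each sign, either $c\pm r\notin[0,1]$ or the reported value at $c\pm r$ exceeds that at $c\pm r/2$ by more than $2\xi^6$. A passing pair satisfies $|x^*-c|\le r$. By (4), every pair with $|x^*-c|\le r/2$ passes.

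Start from $(c,r)=(1/2,1/2)$. At each step take as candidates $0$, $1$ and $c+ir/2$ for the integers $|i|\le2$. If $[c-4r,c+4r]\subseteq[0,1]$, also sample at $c\pm2r$, $c\pm3r$, $c\pm4r$, and add the following candidates when they are defined.

- The abscissa at which the line through the samples at $c+2r,c+3r$ meets the line through those at $c-2r,c-3r$.
- For each quotient $p>1$ of positive integers at most $D$, the point $c+\theta r$, where $\theta\in[-1,1]$ makes
$$H_p(\theta)=\frac{(4-\theta)^p-(3-\theta)^p}{(3-\theta)^p-(2-\theta)^p}$$
closest to the corresponding quotient of differences of the three right samples.
- The points obtained in the same way from the left samples.

Project the candidates onto $[0,1]$. Test each with the radii $\max\{\xi,2^{-2^i}r\}$ for $0\le i\le\lceil\log_2\log_2(1/\xi)\rceil$. Keep a passing pair of least radius, and stop when this radius is $\xi$.

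A step uses $O(D^2\log\log(1/\xi))$ values, and it either stops or at least halves $r$. This proves the lemma if $D\ge\log(1/\xi)$ or if $\xi$ exceeds an absolute constant. We exclude these cases.

Apply Lemma 2.2 to the functions $\phi(x^*\pm\rho)-\phi(x^*)$. Let $\mathcal E$ contain their exceptional sets, the logarithms of the nonzero distances from $x^*$ to $0$ and $1$, and the numbers $0$ and $\log\xi$. Suppose that $\Delta=\mathrm{dist}(\log r,\mathcal E)\ge CD^3$, with $C$ large. We claim that some candidate is within

$$\tfrac12\max\{\xi,\ e^{-\Delta/(8D^2)}r\} \tag{5}$$

of $x^*$.

This is clear if an endpoint is within $e^{-\Delta}r$ of $x^*$. Otherwise both endpoints are at distance at least $e^\Delta r$. The six samples then exist, at distances $\rho\in[r,5r]$ from $x^*$. By Lemma 2.2 and (4), their reported values are

$$\phi(x^*)+A_\pm\rho^{p_\pm}(1+O(\kappa)),\qquad \kappa=e^{-\Delta/(4D^2)}+\xi^3 .$$

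Convexity gives $p_\pm\ge1-O(\kappa)$. Since the denominators are at most $D$, in fact $p_\pm\ge1$.

If $p_+=p_-=1$, the difference of the two secant lines on $[c-2r,c+2r]$ is $(A_++A_-)(x-x^*+O(\kappa r))$. They meet within $O(\kappa r)$ of $x^*$.

Otherwise we may assume $p=p_+\ge1+1/D$. The observed quotient is $H_p((x^*-c)/r)(1+O(\kappa))$, because each of the two model differences is at least a fifth of its larger term. Let $m(b)$ be the mean of the density proportional to $x^{p-2}$ on $[b,b+1]$. For $b\ge1$ we have $b+\frac13\le m(b)\le b+1$, and so

$$(\log H_p)'(\theta)=(p-1)\left[\frac1{m(2-\theta)}-\frac1{m(3-\theta)}\right]\ge\frac1{60D}.$$

The candidate for $p$ is thus within $O(D\kappa r)$ of $x^*$. This proves (5).

It follows that the step stops or lowers $\log r$ by at least $\Delta/(16D^2)$. Consider an interval between consecutive points of $\mathcal E$ in $[\log\xi,0]$. Only $O(D^3)$ steps begin within $CD^3$ of its ends. Each other step multiplies the distance from the upper end by at least $1+1/(16D^2)$, or the distance to the lower end by at most $1-1/(16D^2)$, or leaves the interval. Hence $O(D^3+D^2\log\log(1/\xi))$ steps begin in it. There are $O(D^6)$ such intervals. ∎

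**LEMMA 2.4** *Let $d\le n+1$ and $0<\xi\le1/16$. Let $\Theta:[0,1]^d\to\mathbb R$ be convex, Lipschitz with constant $1/\xi$, and of complexity at most $D$. A point with value at most $\min\Theta+\xi$ can be found from $(D\log\log(1/\xi))^C$ values, each having an error of at most $\xi^C$.*

*Proof* We use induction on $d$; the case $d=0$ is trivial. The function

$$\phi(x_1)=\min\Theta(x_1,\cdot)+\xi^3x_1^2$$

has complexity $D^{O(1)}$ and Lipschitz constant at most $2/\xi$. The induction hypothesis with parameter $\xi^{19}$, followed by one evaluation, gives any value of $\phi$ within $\xi^{18}$. Lemma 2.3 then locates its minimizer within $\xi^3$. One more inner minimization gives a point whose value is within $2\xi^2+\xi^3+\xi^{19}\le\xi$ of $\min\Theta$. ∎

The functions $G_y$ may be extremely steep outside the current level set. We therefore apply Lemma 2.4 through the gauge of an epigraph.

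**LEMMA 2.5** *There is a constant $C_1$ with the following property. Let $d\le n$ and $0<\xi\le1/C_1$, and let $Z$ be a given polytope with $\frac12B\subseteq Z\subseteq[-R,R]^d$. Let $G\ge-3$ be continuous and convex on $Z$, with $G\le-1$ on $\frac12B$. Suppose that $|G-\tilde G|\le\xi^{C_1}$ for some continuous convex $\tilde G$ on $Z$ of complexity at most $D$. Then (A) and (B) can be carried out with $(D\log\log(1/\xi))^{C_1}$ values of $G$, without knowledge of $\tilde G$.*

*Proof* Put $\delta=\xi^{C_1}$, $R'=R\sqrt n+4$ and

$$H=\{(z,r):z\in Z,\ \tilde G(z)\le r\le1\}.$$

Then $\frac12B\subseteq H\subseteq R'B$. The gauge $\gamma$ of $H$ is convex and $2$-Lipschitz, and it has complexity $D^{O(1)}$.

We first evaluate $\gamma$ at a unit vector $(z,r)$. Let $\bar\lambda\in[\frac12,R']$ be the largest $\lambda$ with $\lambda z\in Z$ and $-4\le\lambda r\le1$. On $[0,\bar\lambda]$ consider

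$$\phi(\lambda)=4R'^2\max\{0,\tilde G(\lambda z)-\lambda r\}+(\bar\lambda-\lambda)^2 .$$

This function decreases up to $\lambda^*=1/\gamma(z,r)$. Beyond $\lambda^*$ the slope of $\tilde G(\lambda z)-\lambda r$ is at least $1/(2R')$, since its value at $0$ is at most $-1/2$. Hence $\lambda^*$ minimizes $\phi$. Values of $G$ give values of $\phi$ within $O(\delta)$. Thus, for any fixed $C'$ and for $C_1$ large enough, Lemma 2.3 gives $\gamma(z,r)$ within $\xi^{C'}$ at a cost of $(D\log\log(1/\xi))^{O(1)}$ values.

For (A) put $v=0$ and $\ell(z,r)=r$. For (B) put $\ell(z,r)=-w^Tz$. Define

$$\chi(z,r)=\max\{\gamma(z,r)-1,\ r-v\},\qquad \ell^*=\min\{\ell:\chi\le\delta\}.$$

If $z^*$ minimizes $G$, then $\chi\le-\xi/8$ at the point $(1-\xi/8)(z^*,G(z^*)+\delta)$. Mix this point, with weight $24\xi^2$, with a point attaining $\ell^*$. The result has $\chi\le-2\xi^3$ and $\ell\le\ell^*+O(\xi^2)$.

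Now apply Lemma 2.4, after rescaling and with parameter $\xi^5$, to

$$\Theta=\ell+\xi^{-4}\max\{0,\chi+2\xi^3\}\quad\text{on }[-2R',2R']^{d+1}.$$

The point $(z,r)$ obtained has $\ell\le\ell^*+O(\xi^2)$. Its penalty term is $O(1)$, so $\chi(z,r)\le-\delta$. Hence $z\in Z$ and $G(z)\le r+\delta\le v$.

In case (A) we have $\ell^*\le\min G+\delta$. In case (B), every $z'$ with $G(z')\le v$ satisfies $\chi(z',v+\delta)\le\delta$. In both cases $z$ has the required accuracy. ∎

### 2.3 Superlinear Convergence

**Assumption 1** The function $f$ is continuous and convex on $Q$. There are a map $\Psi\in C^k(Q;\mathbb R^m)$, with $k\ge1$, and continuous semialgebraic functions $\sigma_1,\dots,\sigma_\nu:\mathbb R^m\to\mathbb R$ such that

$$f(x)\in\{\sigma_1(\Psi(x)),\dots,\sigma_\nu(\Psi(x))\}\qquad(x\in Q).$$

Neither $\Psi$ nor the $\sigma_i$ need be convex. Put

$$M_k=\max_{1\le i\le k}\ \sup_Q\frac{\|\nabla^i\Psi\|}{i!}.$$

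From now on in this section, constants may also depend on the $\sigma_i$ and on an upper bound for $\sup_Q\|\Psi\|$. They do not depend on $k$ or $M_k$. The constants $a$ and $C_1$ still depend only on $n$.

**LEMMA 2.6** *Under Assumption 1 there are constants $C,\theta>0$ and an integer $b\ge1$ with the following property. Let $Z\subseteq Q$ be a polytope defined by at most $4n$ inequalities, of diameter at most $\rho$. If $2\le l\le k$ and $M_k\rho^l\le1$, then some continuous convex function on $Z$ of complexity at most $l^b$ differs from $f$ by at most $C(M_k\rho^l)^\theta$.*

*Proof* Let $\Pi$ be the Taylor polynomial of $\Psi$ of degree $l-1$ at a point of $Z$, and put $q_i=\sigma_i\circ\Pi$. By the Łojasiewicz inequality [3, Section 2.6], continuous semialgebraic functions are Hölder continuous on compact balls. Hence

$$\min_i|f-q_i|\le\delta=C(M_k\rho^l)^\theta\quad\text{on }Z.$$

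Partition $Z$ according to which inequalities $|q_i-q_{i'}|\le2\delta$ hold, and then into connected components. On one component $E$, join $i$ and $i'$ by an edge if their inequality holds. For each connected component $I$ of this graph, consider the set

$$\{x\in E:\min_{i\in I}|f(x)-q_i(x)|\le\delta\}.$$

These sets are relatively closed and disjoint, and they cover $E$. So one of them is $E$, and a single $q_i$ satisfies $|f-q_i|\le2\nu\delta$ throughout $E$.

We obtain a possibly discontinuous function of complexity $l^{O(1)}$ within $2\nu\delta$ of $f$. The supremum of its affine minorants also has complexity $l^{O(1)}$. It is within $2\nu\delta$ of $f$ because $f$ is continuous and convex. As a finite closed convex function on a polytope, it is continuous [16, Theorem 10.2]. ∎

The next lemma says that a trial succeeds unless the level set loses a definite portion of its long directions.

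**LEMMA 2.7** *The integer $a$ can be chosen so that the following holds. Run Trial $(D,j)$ at gap $t$. Suppose that each $G_y$ is within $\xi^{C_1}$ of a continuous convex function of complexity at most $D$. Let $\varrho>0$, with $\varrho\le Rr_j$ if $j\ge1$, and put*

$$\Phi(t)=\log\mathrm{vol}\,(K(f^*+t)+\varrho B).$$

*Then at least one of the following holds:*

(i) *the trial returns a level with gap at most $e^{-s/2}t$;*

(ii) $\Phi(t)-\Phi(\eta t)\ge(8R)^{-n}$.

*Proof* Suppose first that, for some $y\in Y$, the slice $\{y\}\times\mathbb R^{n-j}$ misses $T^{-1}K(f^*+\eta t)$. Then $j\ge1$. Separation gives a unit vector $w\in\mathbb R^j$ such that the affine function $\ell(T(y',z))=w^Ty'$ is at most $1/2$ on $K(f^*+\eta t)$. Its maximum on $K(u)$ is at least $1$, and its Lipschitz constant is at most $1/r_j\le R/\varrho$.

Hence $\ell$ oscillates by at most $4R$ on $K(u)+\varrho B$. Its maximum there exceeds its maximum on $K(f^*+\eta t)+\varrho B$ by at least $1/2$. Shrink the larger body by the factor $1/(8R)$ towards a maximizer of $\ell$. The interior of the image misses the smaller body, and (ii) follows.

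Now suppose that every slice meets $T^{-1}K(f^*+\eta t)$. By (3), each $G_y$ satisfies the hypotheses of Lemma 2.5 when $a$ is large. The trial needs $O((D\log(2s))^{C_1})$ values. Since $\log(2s)\le4aD$, we can fix $a$ so that this is at most $D^a$ for all $D\ge2$. We have

$$f(T(p_y))\le f^*+2\eta t\le u'\le f^*+6\eta t .$$

So $P\subseteq K'=T^{-1}K(u')$, and the new gap is at most $e^{-s/2}t$. It remains to show that the rounding succeeds.

Let $K_0$ be the slice of $K'$ at $y=0$. Shrinking $\{0\}\times\frac12B$ towards $p_0$ by the factor $2\eta$ shows that $K_0$ contains a ball of radius $\eta$. Its width $W_i$ in direction $w_i$ therefore satisfies $w_i^Td_i\ge W_i-2\xi\ge W_i/2$.

The matrix $(w_i^Td_l)$ is triangular, so the $d_i$ form a basis. If $\sum_i\lambda_id_i\in K_0-K_0$, multiplication by $w_i^T$ gives $|\lambda_i|\le2(1+\sum_{l>i}|\lambda_l|)$. Consequently

$$K_0-K_0\subseteq3^n(P-P).$$

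Let $x=(y,z)\in K'$ and $\mu=1/(2R\sqrt n)$. Since $\|\mu y\|_1\le1/2$, some $p\in P$ has first block $-\mu y$. Then $x_0=(\mu x+p)/(1+\mu)$ lies in $K_0$, and

$$x-p=(1+1/\mu)\big[(x_0-p_0)+(p_0-p)\big]\in(1+1/\mu)(3^n+1)(P-P).$$

Since $B\subseteq S^{-1}T(P)\subseteq nB$, we get $B\subseteq S^{-1}K(u')\subseteq\rho_nB$. Lemma 2.1 gives (i). ∎

**THEOREM 2.2** *Suppose that Assumption 1 holds. There are $C>0$ and $\beta\in(0,1)$, depending only on $n$, the $\sigma_i$ and an upper bound for $\sup_Q\|\Psi\|$, such that Algorithm 1 satisfies*

$$N(\varepsilon)\le Ck^{-\beta}\left[\log\frac1\varepsilon+k+\log(1+M_k)\right]\qquad(0<\varepsilon<1). \tag{6}$$

*Proof* Let $\Lambda$ be the bracket in (6), and put $\beta=(4ab)^{-(n+1)}$. The initial gap is $O(1)$. If $k^\beta<2$, Theorem 2.1 gives the result. Otherwise let $L$ be the largest power of $2$ not exceeding $k^\beta$, and define

$$l_1=L,\qquad D_q=l_q^{\,b},\qquad l_{q+1}=D_q^{4a}\quad(1\le q\le n+1).$$

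Then $l_{n+2}\le k\le\Lambda$. For a large constant $A$, put

$$\varrho_q=\exp(-A\Lambda/l_q),\qquad\text{so that }\ \varrho_1<\dots<\varrho_{n+2}.$$

We count the iterations whose gap after Step 1 exceeds $\varepsilon$. At that moment, let $\bar r_i$ be the largest radius of an $i$-dimensional ball in $K(u)$. Then $r_i\le\bar r_i\le Rr_i$, and $\bar r_i$ does not increase from one iteration to the next. These iterations therefore split into at most $n(n+2)+1$ consecutive *phases*, during each of which no comparison $\bar r_i>\varrho_q$ changes.

Fix a phase. One of the $n+1$ intervals $(\varrho_q,\varrho_{q+1}]$ contains no $\bar r_i$. Fix this $q$, put $D=D_q$, and let $j$ be the number of $\bar r_i$ exceeding $\varrho_{q+1}$. Throughout the phase,

$$r_i\le\varrho_q\quad(i>j),\qquad Rr_i\ge\varrho_{q+1}\quad(i\le j).$$

Trial $(D,j)$ is run once in every $D^{2a}$ iterations. Its slices $T(\{y\}\times Z_y)$ have diameter at most $\rho=2R\sqrt n\,\varrho_q$, and

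$$M_k\rho^{l_q}\le e^{-(A-O(1))\Lambda}.$$

Also $\hat t\ge\frac78e^{-\Lambda}$ and $s=D^{3a}\le\Lambda$. Apply Lemma 2.6 with $l=l_q$. If $A$ is large enough, each $G_y$ is within $e^{-2C_1\Lambda}\le\xi^{C_1}$ of a continuous convex function of complexity at most $D$. Thus Lemma 2.7 applies to all these trials, with $\varrho=\varrho_{q+1}$.

A trial of type (i) lowers $\log t$ by at least $s/2$. There are $O(\Lambda D^{-3a})$ such trials.

For type (ii), the function $\Phi$ is nondecreasing, and its total variation is at most

$$n\log(1+\sqrt n/\varrho_{q+1})=O(\Lambda D^{-4a}).$$

A trial of this type accounts for variation at least $(8R)^{-n}$ on the interval $[\log t-s,\log t]$ of logarithmic gaps. By Theorem 2.1, the values of $\log t$ at successive trials differ by at least $D^{2a}$. So each point lies in at most $2D^a$ of these intervals. There are again $O(\Lambda D^{-3a})$ such trials.

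The phase therefore contains at most

$$D^{2a}\big(1+O(\Lambda D^{-3a})\big)=O(\Lambda D^{-a})=O(\Lambda/L)$$

iterations. Since $L>k^\beta/2$, summing over the phases and using Theorem 2.1 proves (6). ∎

**COROLLARY 2.1** *Suppose that Assumption 1 holds with $\Psi\in C^\infty$.*

(i) *Algorithm 1 converges R-superlinearly. For fixed $\sigma_i$, the estimate $N(\varepsilon)=o(\log(1/\varepsilon))$ is uniform when $\Psi$ ranges over a bounded subset of $C^\infty(Q;\mathbb R^m)$.*

(ii) *If $\|\nabla^i\Psi\|\le i!\,\Gamma^i$ on $Q$ for all $i\ge1$, then*

$$N(\varepsilon)\le C\log(2+\Gamma)\,\log^{1-\beta}(1/\varepsilon)\qquad(0<\varepsilon\le1/2).$$

*Proof* The algorithm does not depend on $k$, so (6) holds for every $k$. For (i), divide by $\log(1/\varepsilon)$, let $\varepsilon\to0$, and then let $k\to\infty$. For (ii), take $k=\lceil\log(1/\varepsilon)\rceil$. ∎

The superlinear convergence extends to a convex $f$ of the same form on $\mathbb R^n$ which attains its minimum. Run a copy of the method on each cube $2^jQ$, $j\ge1$, and give it a fraction $2^{-j}$ of the evaluations.

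## 3 LOWER BOUNDS AND APPLICATION TO PROXIMAL METHODS

We construct functions of one variable. They give lower bounds in every dimension when the other variables are ignored. A *local oracle* returns the germ of $f$ at the query point, and hence all derivatives which exist there.

**THEOREM 3.1** *Fix a deterministic method which uses a local oracle on $[-1,1]$.*

(a) *For every $k\ge1$ there is a convex $f$ with $\|f\|_{C^k}\le1$ such that $e_N\ge c_k16^{-(k+1)N}$ for all $N$, where $c_k>0$.*

(b) *For every sequence $\omega_N\to\infty$ there is a convex $f\in C^\infty$ such that $e_N\ge e^{-N\omega_N}$ for all large $N$.*

(c) *For every $p>1$ there are $c>0$ and a convex $f\in C^1$ such that $e_N\ge c^N$ for all $N$, and $(f(x)-f^*)/|x-x^*|^p$ lies between two positive constants.*

*Proof* Let $r_j=\rho^j$ with $0<\rho\le1/16$, and let $0<\alpha_{j+1}\le\alpha_j/16$. Starting from $c_0=m_0=0$, put

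$$c_{j+1}=c_j\pm r_j/8,\qquad m_{j+1}=m_j+\alpha_jr_j/2,$$

$$I_j=[c_j-r_j,c_j+r_j],\qquad V_j(x)=m_j+\alpha_j|x-c_j| .$$

The two possible intervals $I_{j+1}$ are disjoint. Choose the sign so that the query $x_{j+1}$ is not in $I_{j+1}$.

Let $\vartheta$ be a smooth convex function with $\vartheta(x)=|x|$ for $|x|\ge1$. With $\delta_j=\alpha_jr_j/8$, define the smoothed maximum

$$W_j=\frac{V_j+V_{j+1}}2+\frac{\delta_j}2\,\vartheta\!\left(\frac{V_j-V_{j+1}}{\delta_j}\right).$$

It is convex, since $|\vartheta'|\le1$. It equals $V_{j+1}$ for $|x-c_j|\le r_j/4$, which is a neighbourhood of $I_{j+1}$. It equals $V_j$ for $|x-c_j|\ge3r_j/4$.

Put $f=W_j$ on $I_j\setminus I_{j+1}$, and $f(x^*)=\lim m_j$ at the common point $x^*$ of the intervals. Stopping the construction with $V_j$ on $I_j$ gives a locally convex, hence convex, function. These functions converge uniformly to $f$, so $f$ is convex. Its germ at $x_j$ is determined by the first $j$ signs, so the oracle answers are consistent.

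On $I_j\setminus I_{j+1}$ the function is smooth, and

$$|f^{(i)}|\le C_i\alpha_jr_j^{1-i}\qquad(i\ge1). \tag{7}$$

Outside $I_N$ we have $f\ge m_N+\alpha_Nr_N$, while $f^*=m_N+\frac12\sum_{j\ge N}\alpha_jr_j$. Hence

$$f(x)-f^*\ge\alpha_Nr_N/3\quad(x\notin I_N),\qquad\text{and so }\ e_N\ge\alpha_Nr_N/3. \tag{8}$$

For (a), take $\rho=1/16$ and $\alpha_j=\alpha_0r_j^k$ with $\alpha_0$ small. By (7), the derivatives of orders $1,\dots,k$ tend to zero at $x^*$, so $f\in C^k$.

For (b), take $\rho=1/16$ and $\alpha_j=r_j^{k_j}$, where $k_j\ge1$ is nondecreasing and tends to infinity sufficiently slowly.

For (c), take $\alpha_j=r_j^{p-1}$ with $\rho^{p-1}\le1/16$. On $I_j\setminus I_{j+1}$ we have $r_{j+1}/2\le|x-x^*|\le2r_j$ and, by (8), $r_{j+1}^p/3\le f(x)-f^*\le r_j^p$. ∎

The next theorem shows that the power of the logarithm in Corollary 2.1(ii) cannot be replaced by a power of $\log\log(1/\varepsilon)$.

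**THEOREM 3.2** *For every deterministic method using values and first derivatives on $[-1,1]$, and every $N\ge1$, there is a polynomial $f$ such that $e_N\ge\exp(-CN^3)$. It is convex on $[-1,1]$ and has modulus at most $1$ on the complex disc $|z|\le2$. The constant $C$ is absolute.*

*Proof* Let $\rho=e^{-\lambda N}$, where $\lambda$ is a large absolute constant. During the induction, the constants in $O(\cdot)$ do not depend on $\lambda$. Put $r_j=\rho^{2j}$ and $p_j=2(N-j)+2$.

We construct points $c_j$ and polynomials $f_j$ of degree at most $2N+2$. The polynomial $f_j$ supplies the answer at $x_j$ and reproduces the earlier answers. We require $f_j(c_j)=f_j'(c_j)=0$, $|x_i-c_j|\ge r_i/2$ for $1\le i\le j$, and

$$8^{-j}W_j\le f_j''\le8^jp_0^2\,W_j\quad\text{on }[-1,1], \tag{9}$$

where

$$W_j(x)=|x-c_j|^{p_j-2}\prod_{i=1}^j\big(r_i^2+(x-c_j)^2\big).$$

Start with $c_0=0$ and $f_0=x^{p_0}$.

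For $j<N$ write $c=c_j$, $p=p_j\ge4$ and $h=r_{j+1}$. Choose $c'=c_{j+1}=c\pm h$ with $|x_{j+1}-c'|\ge h$. All distance requirements then hold, since $\sum_{l>i}r_l\le r_i/2$. Put

$$\Pi(z)=\prod_{i=1}^j r_i^2\frac{(z-x_i)^2}{(c-x_i)^2},\qquad g(z)=\frac{f_j(z)}{\Pi(z)}=(z-c)^pu(z),\qquad A=u(c).$$

By (9), the polynomial $f_j/(z-c)^p$ is at most $e^{O(N)}\Pi(c)$ in modulus on the real interval $|z-c|\le r_j/2$. Bernstein's inequality extends this bound to the disc with that diameter. Hence $u$ is holomorphic, with $|u|\le e^{O(N)}$, on $|z-c|\le r_j/4$. Moreover

$$p(p-1)A=\lim_{x\to c}f_j''(x)/W_j(x)\in[8^{-j},8^jp_0^2]. \tag{10}$$

Let $P$ be the Taylor polynomial of $g$ of degree $p-1$ at $c'$, and define

$$f_{j+1}=f_j+\Pi\cdot\big[Ah^2(z-c')^{p-2}-P\big].$$

This preserves the earlier answers and the degree bound, and $f_{j+1}$ vanishes to order $p-2\ge2$ at $c'$. We verify (9) in two regions.

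First let $d=|x-c|\ge\rho r_j$, so that $h\le\rho d$. By Cauchy's estimate, the coefficient of $(z-c')^i$ in $P$ has modulus at most $e^{O(N)}h^{p-i}$. On the disc $|z-x|\le d$ the bracket therefore has modulus at most $e^{O(N)}\rho d^p$, while $|\Pi|\le e^{O(N)}\prod_i(r_i^2+d^2)$. Cauchy's estimate now gives

$$|f_{j+1}''(x)-f_j''(x)|\le e^{O(N)}\rho\,W_j(x).$$

Since $W_{j+1}(x)/W_j(x)=1+O(N\rho)$, inequality (9) for $j+1$ holds here when $\lambda$ is large.

Next let $|x-c|\le\rho r_j$. For $|z-c|\le3\rho r_j$, the integral form of the Taylor remainder gives

$$\frac{g(z)-P(z)}{(z-c')^p}=\frac1{2\pi i}\oint_{|\zeta-c|=r_j/4}\left(\frac{\zeta-c}{\zeta-c'}\right)^p\frac{u(\zeta)\,d\zeta}{\zeta-z}=A\big(1+O(e^{O(N)}\rho)\big).$$

Also $\Pi(z)=\Pi(c)(1+O(N\rho))$ on this disc. Thus

$$f_{j+1}=A\Pi(c)\big[h^2(z-c')^{p-2}(1+E_1)+(z-c')^p(1+E_2)\big],$$

where $E_1,E_2$ are holomorphic and of modulus at most $e^{O(N)}\rho$. By Cauchy's estimate, $f_{j+1}''(x)$ equals

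$$A\Pi(c)\,|x-c'|^{p-4}\big[(p-2)(p-3)h^2+p(p-1)(x-c')^2\big]$$

up to a relative error of $e^{O(N)}\rho$. Since $(p-2)(p-3)\ge p(p-1)/6$, inequality (9) for $j+1$ follows from (10). This completes the induction.

Finally, $f_N''\ge8^{-N}\prod_ir_i^2\ge e^{-O(N^3)}$. Hence $\min f_N=0$ and $f_N(x_i)\ge e^{-O(N^3)}$ for $i\le N$. By (9) and Bernstein's inequality, $|f_N|\le e^{C'N}$ on $|z|\le2$, with $C'$ absolute. Multiplying all answers by $e^{-C'N}$ from the start gives the theorem. ∎

We return to the question of [17]. With the quadratic proximal term and constant parameters $c>0$ and $0\le\delta<1$, Algorithm B of that paper requires

$$\mathrm{dist}\big(0,\ \partial f(x_{i+1})+c^{-1}(x_{i+1}-x_i)\big)\le\delta c^{-1}\|x_{i+1}-x_i\|. \tag{11}$$

Suppose that $X^*$ is nonempty and compact and that (2) holds with $1<p<2$. By Theorems 2.2 and 3.1 of [17], the values $f(x_i)$ then converge superlinearly.

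**COROLLARY 3.1** *Let $1<p<2$. For every deterministic implementation of (11) by a local oracle, there is a convex $f\in C^1(\mathbb R)$, with growth of exact order $p$ at its unique minimizer, on which either some iteration is never completed or the average number of calls per iteration tends to infinity.*

*Proof* Add an evaluation at each iterate, and use the construction in Theorem 3.1(c), extended by $V_0$ outside $[-1,1]$. If the first $i$ iterations use $N_i$ calls, then $\log(1/(f(x_i)-f^*))=O(N_i+i)$. Superlinear convergence forces $N_i/i\to\infty$. ∎

Thus the hypotheses of [17] do not allow a step of bounded cost. With smooth pieces, the problems considered there can nevertheless be solved superlinearly with all evaluations counted.

*Example 3.1* Let $f$ be convex on $\mathbb R^n$ and have the form in Assumption 1, with $\Psi\in C^\infty$. The proximal objective $f(x)+\|x-x_i\|^2/(2c)$ has the same form, as one sees by appending $x$ to $\Psi$. It is strongly convex. So the best points found by our method converge R-superlinearly to the proximal point.

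*Example 3.2* Consider a consistent system $f_i(x)\le0$ of finitely many $C^\infty$ convex inequalities, and put $f=\max\{0,\max_if_i\}$. Our method drives this residual to zero R-superlinearly from values of $f$ alone. Proposition 3.3 of [17] assumes a common growth order for the active constraints and counts proximal steps. Here neither a growth order nor a Slater point is needed.

*Example 3.3* Let $A(x)$ be a $C^\infty$ symmetric matrix function, and suppose that $f(x)=\lambda_{\max}(A(x))$ is convex on $Q$. Since $\lambda_{\max}$ is continuous and semialgebraic, Corollary 2.1 applies. No assumption on multiplicity, transversality or strict complementarity is required.

## 4 CONCLUDING REMARKS

Infinite smoothness of finitely many pieces guarantees superlinear convergence, and no finite smoothness does. The obstruction at smoothness $k$ comes from very flat functions. These same functions allow rapid progress in value with little change in position, which is why the obstruction disappears as $k\to\infty$.

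Our results concern the number of exact evaluations in fixed dimension. The constants grow rapidly with $n$, and Algorithm 1 is not proposed as a practical code. The superlinear convergence is in function value. It gives R-superlinear convergence of the distance to $X^*$ when (2) holds for some $p$. The method does not produce the exact subgradient required in (11).

The exponents in our upper and lower bounds do not match. In every fixed dimension, is the optimal coefficient of $\log(1/\varepsilon)$ for $C^k$ pieces of order $1/k$?
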